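# Statistical mechanics of alternating least squares: an Arrhenius law for rank-one tensor recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least squares (ALS) is the standard method for decomposing tensors. In simulations it loses the signal gradually as the noise grows, whereas approximate message passing has a sharp transition. We compute the law of this crossover for rank-one ALS with a uniformly random start, applied to a rank-one tensor of order $p\ge3$ and any fixed aspect ratios in Gaussian noise. Take the noise variance to be $\kappa N^{2-p}$, and allow $T$ updates beyond an explicit number of order $\log\log N$. We prove that, as $N\to\infty$ and then $\kappa,T\to\infty$, the recovery probability is
$$\min\{1,\ (\log T)\,e^{-A\kappa^{1/(p-2)}}\}$$
up to a factor $e^{o(\kappa^{1/(p-2)})}$. The barrier $A$ is explicit. It is largest for cubic tensors, and equals $1/8$ for cubic tensors of order three. In the same limit, the best of $M$ random starts has a sharp transition at $A\kappa^{1/(p-2)}=\log(M\log T)$, provided $M$ is at least a fixed positive power of $\log T$.

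## 1 Introduction

Data indexed by several modalities are commonly summarized by a low-rank tensor, and the summary is usually computed by ALS [2]. The algorithm fixes all factors but one, solves for the remaining one, and repeats. How much noise it tolerates, and whether a failed run should be continued or restarted, are basic questions about it.

Kadmon and Ganguli [1] derived approximate message passing (AMP) for tensors of arbitrary shape and compared it numerically with ALS. They found that ALS fails at much lower noise, that the difference widens with the dimension $N$, and that ALS shows a smooth crossover in place of a transition. They attributed its failure to the glassiness of a zero-temperature dynamics.

Rigorous results are available for related algorithms. Symmetric tensor power iteration from a random start needs noise variance of order $N^{2-p}$, in our normalization, up to logarithmic factors [3, 4, 5]. Wu and Zhou [5] showed that running it for polynomially many steps gains a power of $\log N$. The same power of $N$ governs Langevin dynamics [6], while algorithms that add averaging do polynomially better [7, 8]. These analyses do not give the crossover of ALS. Every ALS update improves the fit, so the algorithm settles into the noise landscape and acquires a long memory.

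Here we determine the crossover to leading exponential order, for rank one, Gaussian noise and uniformly random starts. The limit $N\to\infty$ is taken before the rescaled noise and the running time tend to infinity. Three features of the answer stand out.

1. The crossover has no fixed location on the scale $N^{2-p}$. It drifts as $(\log\log T)^{p-2}$.
2. The number of starts $M$ and the running time enter through $M\log T$, so restarting is exponentially more effective than waiting.
3. At a fixed number of entries, the cube is the hardest shape, for every order $p$.

The proof draws on the theory of glassy dynamics. Aging toward a threshold energy was predicted by Cugliandolo and Kurchan [9], and Sellke [10] proved convergence to that energy for Langevin dynamics in the low-temperature limit. Our limiting fit $E$ is, up to normalization, the algorithmic threshold of Huang and Sellke [11], and Lemma 6 is a quantitative relative of their variational bound. The exponent $2/3$ in Proposition 2 was conjectured for gradient descent from numerics [12]. The idea that threshold states become unstable toward the signal is due to Sarao Mannelli et al. [13]. We also use tree expansions of iterative algorithms [14], Gaussian conditioning [15], and exponential weights in the manner of [16].

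## 2 Rank-one decomposition using alternating least squares

### 2.1 The model and the algorithm

Fix $p\ge3$ and write $q=p-2$. Mode $\alpha$ has dimension $N_\alpha$, where $N_\alpha/N\to n_\alpha>0$ and $\prod_\alpha n_\alpha=1$. Put $\nu_\alpha=\sqrt{n_\alpha}$. We observe
$$Y=w+\sqrt\Delta\,W,\qquad w=N^{-(p-1)/2}z_1\otimes\cdots\otimes z_p,\qquad \Delta=\kappa N^{2-p}.$$
The entries of $W$ are independent standard Gaussians. The entries of $z_\alpha$ are i.i.d., independent of $W$, with any prior of second moment one. The prior may depend on the mode. Let $u_\alpha=z_\alpha/|z_\alpha|$.

We count updates of single modes. The index $j$ has mode $j \bmod p$, and we write $u_j,\nu_j$ and so on for the quantities of that mode. ALS starts from independent uniform unit vectors $v_{2-p},\dots,v_0$. It sets $v_j$ to be the normalized contraction of $Y$ with $v_{j-1},\dots,v_{j-p+1}$. The norm of this contraction is the *fit*, which never decreases.

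Let $\varphi>1$ solve $\varphi^{-1}+\dots+\varphi^{-(p-1)}=1$. A run *with budget* $T$ makes $\lceil\log_\varphi\log N\rceil+T$ updates. It *succeeds* if the tensor product of its last $p$ vectors has cosine at least $1/2$ with $w$. We write $P^-(\kappa,T)$ and $P^+(\kappa,T)$ for the lower and upper limits of the success probability as $N\to\infty$.

### 2.2 Dynamic mean-field theory

A *tree of mode* $\alpha$ is either a leaf of that mode or a tuple $(\tau_\beta)_{\beta\ne\alpha}$ of trees of the other modes, called its children. Let $H_\alpha$ be $\ell^2$ over the trees of mode $\alpha$, and let $H=\bigoplus_\alpha H_\alpha$. A product $\bigotimes_{\beta\neq\alpha}x_\beta$ is then an element of $H_\alpha$. The large-$N$ limit of the noise is the multilinear form
$$\mathbb G(x)=\sum_\alpha\nu_\alpha\Big\langle x_\alpha,\bigotimes_{\beta\ne\alpha}x_\beta\Big\rangle .$$

Run ALS on $\mathbb G$, starting from leaves. Call the iterates $x_j$ and the fits $e_j$, and put $C(j,l)=\langle x_j,x_l\rangle$. The $x_j$ are deterministic, finitely supported and entrywise nonnegative.

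Let $j_\beta$ be the last index before $j$ with mode $\beta$. For $j$ of mode $\alpha$, let $f_j=\bigotimes_{\beta\ne\alpha}x_{j_\beta}$. Differentiating $\mathbb G$ shows by induction that
$$x_j=(\text{a multiple of the initial leaf})+\sum_lR(j,l)f_l ,\tag{1}$$
where $R(j,l)=0$ unless $1\le l\le j$ and $l$ has the mode of $j$, and
$$e_jR(j,m)=\nu_\alpha1_{m=j}+\sum_{\beta\ne\alpha}\nu_\beta\sum_lR(j_\beta,l)\,R(l_\alpha,m)\prod_{\mu\ne\alpha,\beta}C(j_\mu,l_\mu).\tag{2}$$
In particular the response $R$ is nonnegative.

Let $\mathfrak g$ assign independent standard Gaussians to the trees. Define
$$g_j=\langle\mathfrak g,x_j\rangle,\qquad\sigma=\kappa^{-1/(2q)},\qquad\xi^N_j=\sigma\sqrt{N_j}\,\langle u_j,v_j\rangle,\qquad\Pi_l(\xi)=\xi_{l-1}\cdots\xi_{l-p+1}.$$

**Proposition 1.** For fixed $\kappa$, the finite-dimensional distributions of $\xi^N$ converge as $N\to\infty$ to those of the solution of
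$$\xi_j=\sigma g_j+\nu_j\sum_lR(j,l)\,\Pi_l(\xi).\tag{3}$$
A fixed number of independently started runs on the same $Y$ converge to independent copies of $\xi$.

### 2.3 Aging

Let $\theta>0$ solve $\sum_\alpha\theta/\sqrt{\theta^2+n_\alpha}=q$, and set
$$\gamma_\alpha=\frac{\sqrt{\theta^2+n_\alpha}-\theta}{\nu_\alpha},\qquad b_\alpha=\frac{\gamma_\alpha^2}{1+\gamma_\alpha^2},\qquad E=2\theta+\sum_\alpha\nu_\alpha\gamma_\alpha .\tag{4}$$
Then $\nu_\alpha(\gamma_\alpha^{-1}-\gamma_\alpha)=2\theta$, $\sum_\alpha b_\alpha=1$ and $\gamma_\alpha^2(1-b_\alpha)=b_\alpha$. This value of $\theta$ minimizes the expression for $E$, so $E<\sum_\alpha\nu_\alpha$.

From now on $K,c,a$ are positive constants that depend only on $p$ and the shape. They may change from line to line.

**Proposition 2.**

1. $0\le E-e_j\le Kj^{-2/3}$.
2. For $1\le l\le j$, both $C(j,l)$ and $\sum_{m\le l}R(j,m)$ are at most $K(l/j)^a$.
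3. For $t\ge1$ and $0<\delta\le1$, the set $\{x_j:t\le j\le2t\}$ has a $\delta$-net of size at most $K\delta^{-K}$.

The bound in part 3 does not depend on $t$. Doubling the running time therefore adds only boundedly many distinct positions. This is the source of the factor $\log T$.

## 3 The phase transition of ALS

### 3.1 The Arrhenius law

Define the barrier
$$A=q\,\theta\Big(\prod_\alpha\gamma_\alpha\Big)^{1/q}.\tag{5}$$

**Theorem 3.** In the model of Section 2.1, let $\kappa\to\infty$ and $T\to\infty$ at arbitrary relative rates. Then
$$\log P^\pm(\kappa,T)=-\big(A\kappa^{1/q}-\log\log T\big)_++o(\kappa^{1/q}).$$

**Theorem 4.** In the same model, make $M$ independently started runs with budget $T$ and keep the one with the largest fit. Fix $\delta>0$. Let $N\to\infty$ with $\kappa,T,M$ fixed, and then let $\kappa,T\to\infty$ with $M$ varying arbitrarily.

1. If $A\kappa^{1/q}\ge(1+\delta)\log(M\log T)$, the success probability tends to $0$.
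2. If $A\kappa^{1/q}\le(1-\delta)\log(M\log T)$ and $M\ge(\log T)^\delta$, it tends to $1$. The cosine with $w$ also tends to $1$ in probability.

Equation (3) explains the form of these results. The overlap fluctuates around zero at a small temperature $\sigma^2=\kappa^{-1/q}$. A fluctuation of Gaussian cost $A/\sigma^2$ makes the current state unstable toward the signal. The overlap then grows like $\exp(\varphi^j)$ and becomes macroscopic after about $\log_\varphi\log N$ updates. Aging permits about $\log T$ attempts at such a fluctuation.

### 3.2 Non-cubic tensors

**Corollary 5.** Among shapes with $\prod_\alpha n_\alpha=1$, the barrier is uniquely maximized by the cube, where
$$A=\tfrac12(p-2)^2(p-1)^{-(p-1)/(p-2)}.$$

*Proof.* Put $k_\alpha=\theta/\sqrt{\theta^2+n_\alpha}$, so that $\sum_\alpha k_\alpha=q$. Then $\nu_\alpha=\theta\sqrt{1-k_\alpha^2}/k_\alpha$ and $\gamma_\alpha^2=(1-k_\alpha)/(1+k_\alpha)$. Since $\prod_\alpha\nu_\alpha=1$,
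$$pq\log(A/q)=\sum_\alpha\big[q\log k_\alpha+\log(1-k_\alpha)-(q+1)\log(1+k_\alpha)\big].$$
The summand is strictly concave on $(0,1)$, so the maximum is at $k_\alpha=q/p$. ∎

## 4 ALS compared to Bayesian AMP

For priors with nonzero means, the state evolution of [1] has an easy regime at $\Delta$ of order one. Uniformly started ALS is rotation invariant and cannot exploit these means. For a cubic tensor of order three, Theorem 4 places its transition at
$$\Delta\simeq\frac8N\log(M\log T).$$
The factor $1/N$ is consistent with the widening gap seen in [1]. The remaining factor grows so slowly that simulations should show a broad crossover.

## 5 Summary

We have found the exponential order of the recovery probability of randomly started rank-one ALS at the scale $\Delta\asymp N^{2-p}$, for every order $p\ge3$ and every fixed shape. Two restrictions should be kept in mind. We take $N\to\infty$ first, so budgets polynomial in $N$ are not covered. Also, for a single run with $\log\log T>A\kappa^{1/q}$ we prove a success probability of $e^{-o(\kappa^{1/q})}$, but not that it tends to one. This is why Theorem 4 requires $M\ge(\log T)^\delta$.

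# Appendix

We use three standard Gaussian facts [17]:

- Dudley's entropy bound.
- The maximum of a Gaussian process with variances at most $\delta^2$ exceeds its mean by $y$ with probability at most $e^{-y^2/2\delta^2}$.
- Translating a symmetric event by $h$ multiplies its probability by at least $e^{-|h|^2/2}$. This follows from the Cameron–Martin formula and Jensen's inequality.

A net argument also shows that $G=W/\sqrt N$ has injective norm at most $K$ with probability tending to one.

## A The mean-field limit

We prove Proposition 1. We have
$$Y/\sqrt{\Delta N}=\lambda\bigotimes_\alpha u_\alpha+G,\qquad\lambda=(1+o_P(1))\,\sigma^qN^{q/2}.$$
By rotation invariance we may take the $u_\alpha$ to be uniform and independent of each other, of $G$ and of the starting vectors. Use one leaf for each starting vector and one leaf $U_\alpha$ for each $u_\alpha$.

**Embedding the trees.** List the trees up to some fixed height, in order of height. Map the leaves to their vectors, orthonormalized. For a tuple $\tau$ of mode $\alpha$, contract $G$ with the images of its children, project off the earlier images of mode $\alpha$, and normalize. Call the result $\iota\tau$.

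The directions of $G$ that survive this projection are orthogonal to all earlier contractions, so they are conditionally fresh Gaussians. The normalizing factor therefore tends to $\nu_\alpha$.

Now consider $G(\iota\tau_1,\dots,\iota\tau_p)$. Let $\tau_\alpha$ be the last of these trees in the list, and let $\tau'$ be the tuple of the others.

- If $\tau'=\tau_\alpha$, the value tends to $\nu_\alpha$.
- If $\tau'$ precedes $\tau_\alpha$, the value is $0$ by construction.
- Otherwise $\bigotimes_\beta\iota\tau_\beta$ is orthogonal to all contractions made up to and including the construction of $\iota\tau_\alpha$. The value is then $\mathcal N(0,1/N)$.

These limits are the entries of $\mathbb G$. By induction and the bound on the injective norm, ALS on $G$ alone has iterates $v^0_j=\iota x_j+o_P(1)$.

The $v_j^0$ are independent of $u$. Hence $g^N_j=\sqrt{N_j}\langle u_j,v^0_j\rangle$ converges to $g_j$, jointly over finitely many $j$. Different runs use different leaves, so their iterates are orthogonal and their limits are independent.

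**Adding the signal.** Add a field $s_lu_l$ before normalizing at each step $l$. For small fixed $s$ the same induction applies. The limiting iterate satisfies (1) with $f_l$ replaced by $f_l+s_lU_l/\nu_l$, and with a response $R^s$ that is continuous at $s=0$. Thus
$$\langle u_j,v_j(s)\rangle\to\sum_lR^s(j,l)s_l/\nu_j .$$
The second derivatives in $s$ are bounded near $0$, uniformly in $N$, so the first derivatives converge too. Therefore
$$\langle u_j,v_j(s)\rangle=\langle u_j,v_j^0\rangle+\sum_{l\le j}\big(R(j,l)/\nu_j+o_P(1)\big)s_l+O_P(|s|^2).$$
ALS on $Y$ is the case $s_l=\lambda\prod_{i=1}^{p-1}\langle u_{l-i},v_{l-i}\rangle$, for which
$$\sigma\sqrt N\,s_l=(\nu_l+o_P(1))\,\Pi_l(\xi^N).\tag{6}$$
Inductively $s_l=O_P(N^{-1/2})$. Multiplying by $\sigma\sqrt{N_j}$ gives (3). ∎

## B Aging of the noise-driven dynamics

This section proves Proposition 2. For a unit vector $x$, we write $x^2$ for the probability measure on trees given by its squared entries.

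### B.1 States with nearly maximal fit

A *level function* $D$ maps trees to nonnegative integers and satisfies $D\ge1+D^-$ on tuples, where $D^-$ is the largest level of a child. Height is an example.

Let $x_\alpha$ be finitely supported unit vectors, and let $f_\alpha=\bigotimes_{\beta\ne\alpha}x_\beta$. Define
$$F_\alpha(d)=|1_{D\le d}\,x_\alpha|,\qquad Q_\alpha(d)=|1_{D\le d}\,f_\alpha|.$$
Write $\partial F(d)=F(d)-F(d-1)$ and $\bar F(d)=\frac12(F(d)+F(d-1))$. A superscript $(d)$ denotes restriction to level $d$.

**Lemma 6.** We have $\mathbb G(x)\le E$. If $\mathbb G(x)\ge E-\varepsilon$ with $\varepsilon>0$, the following hold in each mode.

1. At every level, $|F-Q^{\gamma^2}|+\partial F+\partial Q\le K\varepsilon^a$.
2. Put $\omega=\bar Q/(\gamma\bar F)$. Then $\sum_d|f^{(d)}-\omega(d)x^{(d)}|^2/\omega(d)\le K\varepsilon$, the sum being over levels with $FQ>0$.
3. For integers $1\le\Lambda\le L$, we have $f^2\{D\le L,\ D-D^-\ge\Lambda\}\le K(\varepsilon L/\Lambda)^a$.

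*Proof.* In each mode put $B=\bar Q\,\partial F$ and $B'=\bar F\,\partial Q$. Then $\sum_d(B+B')=1$ and $|x^{(d)}||f^{(d)}|=2\sqrt{BB'}$. Define the slack
$$S(d)=B/\gamma+\gamma B'-\langle x^{(d)},f^{(d)}\rangle\ \ge\ (\sqrt B-\gamma\sqrt{B'})^2/\gamma .$$
When $FQ>0$ it equals $|f^{(d)}-\omega x^{(d)}|^2/2\omega$. By (4),
$$E-\mathbb G(x)=\sum_{\alpha,d}\nu_\alpha S_\alpha(d)+2\theta\Big(1-\sum_{\alpha,d}B_\alpha(d)\Big).$$

Let $P_\alpha=\prod_{\beta\ne\alpha}F_\beta$, so that $P_\alpha(d-1)\ge Q_\alpha(d)$. The sum $\sum_{\alpha,d}\partial F_\alpha(d)P_\alpha(d-1)$ is at most one. Indeed, it is the probability that independent variables with distribution functions $F_\alpha$ have a unique maximum. This proves $\mathbb G\le E$ and part 2. It also gives, in each mode,
$$\sum_d\partial F(d)\big(P(d-1)-Q(d-1)\big)\le K\varepsilon,\qquad\text{and hence}\qquad\sum_d\partial F\,\partial Q\le K\varepsilon.\tag{7}$$

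For part 1 we may assume that $\varepsilon$ is small. Put $\rho=\partial F/F$ and $\rho'=\partial Q/Q$. Then $B=FQ\rho(1-\rho'/2)$ and $B'=FQ\rho'(1-\rho/2)$.

The quantity $FQ(\rho^2+\rho'^2)$ is at most $K\,\partial F\,\partial Q$ when $\rho$ and $\rho'$ are comparable, and at most $KS$ otherwise. Cauchy–Schwarz gives $\sum_d|B-\gamma^2B'|\le K\sqrt\varepsilon$. Consequently
$$\sum_dFQ\big(|\rho-\gamma^2\rho'|+\rho^2+\rho'^2\big)\le K\sqrt\varepsilon .$$
Let $d_0$ be the first level with $FQ\ge\varepsilon^{1/4}$. From $d_0$ on, $\rho,\rho'\le K\varepsilon^{1/8}$. Summing logarithmic increments downward from $F=Q=1$ gives $|\log F-\gamma^2\log Q|\le K\varepsilon^{1/4}$ for $d\ge d_0-1$. It follows that $F,Q\le K\varepsilon^a$ at $d_0-1$, and so at all lower levels. This proves part 1.

For part 3 put $\delta=\varepsilon L/\Lambda$, which we may assume is less than one. Define
$$m(d)=f^2\{D=d,\ D-D^-\ge\Lambda\},\qquad\tilde m(d)=\min\{m(d),|x^{(d)}|^2\}.$$
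We have $2\partial F\ge\tilde m$ and
$$2\big(P(d-1)-Q(d-1)\big)\ge f^2\{D^-<d\le D\}\ge\sum_{d\le d'<d+\Lambda}m(d').$$
Split $[1,L]$ into intervals of length $\Lambda$. Then (7) and Cauchy–Schwarz give $\sum_{d\le L}\tilde m(d)\le K\sqrt\delta$.

On levels with $F\ge\delta^{1/8}$ we have $\omega\le K\delta^{-1/8}$, and so $m\le K\delta^{-1/4}(\tilde m+S)$. By part 1, the remaining levels have total $f^2$-mass at most $K\delta^a$. ∎

### B.2 Relaxation of the fit

We will use two elementary identities. The ALS update gives $e_j-e_{j-1}=\frac12e_j|x_j-x_{j-p}|^2$. Hence, for $1\le l\le j$ of the same mode,
$$|x_j-x_l|^2\le K(j-l)(e_j-e_l).\tag{8}$$
For any positive numbers $Y_\alpha$,
$$\sum_\alpha b_\alpha\Big(\frac{\nu_\alpha}{Y_\alpha}+\sum_{\beta\ne\alpha}\nu_\beta Y_\beta\Big)=E+\sum_\alpha\nu_\alpha(1-b_\alpha)\frac{(Y_\alpha-\gamma_\alpha)^2}{Y_\alpha}.\tag{9}$$

*Proof of Proposition 2(1).* Fix a small $\eta>0$ and let $\ell=\lceil\eta^{-1.1}\rceil$. Consider $3\ell$ consecutive sweeps of $p$ updates during which $e_j\le E-\eta$. Write the total gain in fit as $\ell v$. We claim that $v\ge c\eta^{5/2}$.

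We may assume $v\le\eta^{5/2}$. By (8), all correlations within a mode during these sweeps are then at least $1-K\eta^{0.3}$.

Take indices in sweeps $2,\dots,\ell+2$, and take geometric means over their shifts by $0,\dots,\ell-1$ sweeps. Suppose $j_\beta-l=pi'$. By (8), the geometric mean of the product of correlations in (2) is at least $e^{-Kv(i'+1)^2}$.

Geometric means are multiplicative and superadditive. By induction, the geometric mean of $R(j,j-pi)$ is therefore at least $y_\alpha(i)$, where
$$(E-\eta)y_\alpha(i)=\nu_\alpha1_{i=0}+\sum_{\beta\ne\alpha}\nu_\beta\sum_{i'+i''=i-1}e^{-Kv(i'+1)^2}y_\beta(i')y_\alpha(i'').\tag{10}$$
By (1), $\sum_lR(j,l)\langle f_l,f_j\rangle\le1$. Comparing geometric with arithmetic means gives $\sum_{i\le\ell}y_\alpha(i)\le2$.

Let $Y_\alpha(z)=\sum_{i\le\ell}y_\alpha(i)e^{-zi}$, which lies in $[\nu_\alpha/E,2]$ for $z\ge0$. Summing (10) and dividing by $Y_\alpha$ gives
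$$E-\eta\ge\frac{\nu_\alpha}{Y_\alpha}+\sum_{\beta\ne\alpha}\nu_\beta Y_\beta-K\Big(z+e^{-z\ell}+v+v\sum_\beta Y_\beta''\Big).$$
Take $z\in[c_0\eta,2c_0\eta]$ with $c_0$ a small constant. Then (9) yields
$$\eta/2+c\sum_\alpha(Y_\alpha-\gamma_\alpha)^2\le Kv\sum_\alpha Y_\alpha''.$$
Multiply by $\chi^4$, where $\chi(z)=\sin(\pi z/c_0\eta)$, and integrate by parts twice. Since $|(\chi^4)''|\le K\eta^{-2}\chi^2$, the right side is at most $Kv\eta^{-2}\sum_\alpha\int|Y_\alpha-\gamma_\alpha|\chi^2$. Young's inequality now gives $\eta\le Kv^2\eta^{-4}$, which is the claim.

The gap $E-e_j$ therefore tends to zero, and falls from $2\eta$ to $\eta$ within $K\eta^{-3/2}$ updates. Summing over dyadic values of $\eta$ completes the proof. ∎

Let $r_\alpha(i)$ solve (10) with $\eta=v=0$, and put $\Gamma_j=\prod_{1\le l\le j}E/e_l\le e^{Kj^{1/3}}$. Induction in (2) shows that
$$R(j,j-pi)\to r_\alpha(i)\ \text{ as }j\to\infty,\qquad R(j,l)\le r_\alpha\big(\tfrac{j-l}p\big)\,\Gamma_j/\Gamma_{l-1}.\tag{11}$$
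Moreover, for small $\delta\geq0$,
$$\sum_ir_\alpha(i)=\gamma_\alpha,\qquad\sum_ir_\alpha(i)e^{-K\delta^2i}\le\gamma_\alpha(1-\delta).\tag{12}$$
To see this, replace $\theta$ by $\theta+\delta'$ in (4). This gives $\gamma'_\alpha\le\gamma_\alpha(1-c\delta')$ and $E'\le E+K\delta'^2$. The numbers $Y_\alpha=\gamma'_\alpha E'/E$ solve
$$EY_\alpha=\nu_\alpha+(E/E')^2Y_\alpha\sum_{\beta\neq\alpha}\nu_\beta Y_\beta .$$
By induction on partial sums they bound $\sum_ir_\alpha(i)(E/E')^{2i}$, which gives the inequality in (12). The equality then follows by summing the recursion for $r$ and applying (9).

### B.3 A late state has been occupied for a long time

Let $\mathcal S$ be a set of trees of a single mode $\mu$. Put $\pi_j=x_j^2(\mathcal S)$ and $\bar\pi_t=t^{-1}\sum_{1\le j\le t}\pi_j$.

**Lemma 7.** The mean height under $x_t^2$ is at most $Kt^{2/3}$. Moreover, $\pi_t\le K(\bar\pi_t+1/t)^a$.

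*Proof.* We may assume that $t$ is large. Put $\vartheta=t^{-1/3}$ and $\Lambda=\lfloor\min\{\bar\pi_t^{-1/3},t^{1/20}\}\rfloor$. Give leaves level $0$, and set
$$D(\tau)=1+\max_\beta\big[D(\tau_\beta)+\Lambda\,1\{\text{a child other than }\tau_\beta\text{ lies in }\mathcal S\}\big].$$
We first show that $D$ has mean at most $Kt^{2/3}$ under $x_j^2$ for all $j\le t$. As $D$ dominates the height, this proves the first assertion.

Let $X_j=|e^{\vartheta D/2}x_j|$. Set $\pi_l^*=\pi_{l_\mu}$ if $l$ is not of mode $\mu$, and $\pi^*_l=0$ otherwise. Bounding the exponential of a maximum by a sum, we obtain from (1)
$$X_j\le1+\sum_lR(j,l)e^{\vartheta(1+\Lambda\pi_l^*)}\Big(\sum_{\beta\ne\alpha}X_{l_\beta}^2\Big)^{1/2}.\tag{13}$$
Call $l\le t$ *hot* if $\pi^*_l>1/\Lambda$, and *warm* if it lies within $t^{0.7}$ of a hot index.

There are at most $Kt/\Lambda^2$ warm indices. To check this, discard the first $t^{5/6}$ indices and cut the rest into intervals of length $t^{0.7}$. By (8) and Proposition 2(1), the intervals on which $\sqrt{\pi_j}$ varies by more than $\frac12\Lambda^{-1/2}$ within mode $\mu$ have total length at most $K\Lambda t^{1.4-5/9}\le Kt/\Lambda^2$. On any other interval, $\pi_j>1/\Lambda$ for one $j$ forces $\pi_j\ge1/(4\Lambda)$ for all $j$ of mode $\mu$. Such intervals have total length at most $K\Lambda t\bar\pi_t+Kt^{0.7}\le Kt/\Lambda^2$.

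Let $J_j=1$ for $j\le0$. Let $\log(J_j/J_{j-1})$ equal $K_1\vartheta^2\Lambda^2$ at warm indices and $K_1\vartheta^2$ elsewhere. Then $J_t\le e^{Kt^{1/3}}$. For a large constant $K_1$ we claim that
$$\sum_lr_\alpha\big(\tfrac{j-l}p\big)e^{\vartheta(1+\Lambda\pi^*_l)}J_l/J_j\le\gamma_\alpha(1-\vartheta).$$
Terms with $j-l>t^{0.7}$ contribute $o(\vartheta)$. If $[j-t^{0.7},j]$ contains no hot index, apply (12) with $\delta=5\vartheta$. Otherwise this whole interval is warm, and we apply (12) with $\delta=5\vartheta\Lambda$.

By (11), (13) and $\gamma_\alpha^2(1-b_\alpha)=b_\alpha$, induction now gives $X_j\le K\vartheta^{-1}\sqrt{b_j}\,\Gamma_jJ_j$. Jensen's inequality gives the bound on the mean of $D$.

For the second assertion, let $t$ have mode $\mu$. Apply Lemma 6 to $(x_t,\dots,x_{t-p+1})$, and draw independent trees $\tau_\beta$ from the squares of these vectors. A tree of mode $\mu$ has no child in $\mathcal S$, so $Q_\mu(d)=\prod_{\beta\ne\mu}F_\beta(d-1)$. Lemma 6(1) then gives
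$$\mathbb P(D(\tau_\mu)\ge d)\le\sum_{\beta\ne\mu}\mathbb P(D(\tau_\beta)\ge d-1)+Kt^{-a}.$$
Set $d=D(\tau)$ and integrate over $\tau\in\mathcal S$ against $x_t^2$. The left side is at least $\pi_t^2/2$. So for some $\beta\neq\mu$,
$$\mathbb P\big(\tau_\mu\in\mathcal S,\ D(\tau_\beta)\ge D(\tau_\mu)-1\big)\ge\pi_t^2/2p-Kt^{-a}.$$
Choose a third mode $\alpha$. On this event, the tree of mode $\alpha$ built from the sampled children has $D-D^-\ge\Lambda$. Apply Lemma 6(3) and Markov's inequality with $L=\lceil\sqrt\Lambda\,t^{2/3}\rceil$. They bound the probability of the event by $K\Lambda^{-a}$. ∎

Let $y$ be one of the vectors $x_\alpha$ or $f_\alpha$ formed from $(x_t,\dots,x_{t-p+1})$. Lemma 6 with $\Lambda=1$ gives $y^2\{\text{height}\le d\}\le K(dt^{-2/3})^a$ for $d\ge1$. Let $y'$ be a unit vector with mean height at most $Kl^{2/3}$, where $1\le l\le t$. Splitting at height $(lt)^{1/3}$ gives
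$$|\langle y,y'\rangle|\le K(l/t)^a.\tag{14}$$
This includes the bound on $C$ in Proposition 2(2).

### B.4 Entropy and memory

*Proof of Proposition 2(3).* We cover the tuples $(x_j,\dots,x_{j-p+1})$, $t\le j\le2t$, at radius $K\sqrt\delta$. There are only $t+1$ tuples. We may therefore assume that $\delta$ is small and that $\delta>t^{-c}$, with $c$ as small as we wish.

Apply Lemma 6 with the height and with $\varepsilon=Kt^{-2/3}$. For each tuple, find the first level at which all $F_\alpha\ge1-\delta$. Its *top* is its restriction to heights above that level. By Lemma 6(1), the top has squared norm at least $\delta$ in some mode.

Compare two tuples. Let $C_\alpha$ be their overlaps, and let $O_\alpha$ be the overlaps of their tops. Two or more levels above both cuts, $\omega=(1+O(\delta))/\gamma_\alpha$ for both tuples. A single level has mass at most $K\varepsilon^a$. Lemma 6(2) and nonnegativity therefore give
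$$(1-K\delta)O_\alpha\le\gamma_\alpha^2\sum_{\beta\ne\alpha}O_\beta\prod_{\mu\ne\alpha,\beta}C_\mu+K\varepsilon^a.\tag{15}$$
Multiplying by $1-b_\alpha$ and summing, we find
$$\sum_{\alpha\ne\beta}b_\alpha O_\beta\Big(1-\prod_{\mu\ne\alpha,\beta}C_\mu\Big)\le K\delta\max_\alpha O_\alpha+K\varepsilon^a .$$
Suppose that $\max_\alpha O_\alpha\ge\varepsilon^{a/2}$. By (15), at least two modes have $O_\beta\ge c\max_\alpha O_\alpha$. Given any $\mu$, choose such a $\beta\ne\mu$ and a third mode $\alpha$. The last display shows that $1-C_\mu\le K\delta$. Thus tuples at distance greater than $K\sqrt\delta$ have tops with overlaps below $\varepsilon^{a/2}$.

Take $n$ tuples separated in this way, whose tops have squared norm at least $\delta$ in a common mode. Let $\mathcal S_i$ be the set of trees of that mode on which the $i$-th top strictly exceeds all the others. These sets are disjoint. The $i$-th top has mass at most $n\varepsilon^{a/2}$ outside $\mathcal S_i$.

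If $n\varepsilon^{a/2}\le\delta/2$, Lemma 7 gives each $\mathcal S_i$ a time-averaged mass of at least $c\delta^{K}$. Disjointness then forces $n\le K\delta^{-K}$. Since $\delta>t^{-c}$, the condition $n\varepsilon^{a/2}\le\delta/2$ holds for the first integer above this bound. So no larger separated family exists. ∎

Let $I_k=[2^k,2^{k+1})$, and include the initial indices in $I_0$. Take a $1$-net of the iterates in $I_k$ together with the $p$ preceding ones, and let $o_k\in H$ be twice its sum. Then
$$o_k\ge0,\qquad|o_k|\le K,\qquad\langle o_k,x_j\rangle\ge1\ \text{ for all these }j.\tag{16}$$
By (1),
$$\sum_{l\in I_k}R(j,l)\le\Big\langle x_j,\bigotimes_{\beta\ne\alpha}(o_k)_\beta\Big\rangle .$$
This tensor product is a bounded combination of unit vectors with mean height at most $K2^{2k/3}$. Applying (14) and summing over $k$ completes the proof of Proposition 2. We fix its exponent $a$ from now on.

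## C The barrier and the escape rate

### C.1 Fields below the barrier

Suppose that $\psi,h\in H$ satisfy
$$\psi_\alpha=h_\alpha+\nu_\alpha\bigotimes_{\beta\ne\alpha}\psi_\beta .\tag{17}$$
By (1), $\langle\psi,x_j\rangle$ then solves (3) with $\sigma g_j$ replaced by $\langle h,x_j\rangle$.

**Lemma 8.** If $h\ge0$ has finite support and $|h|^2/2<A$, then (17) has a solution $\psi\ge0$ with $|\psi|\le K_0$. The constant $K_0$ depends only on $p$ and the shape.

*Proof.* Equation (17) determines the entries of $\psi$ recursively, and they increase with $h$. We may therefore assume that every $h_\alpha\ne0$.

Suppose first that $\psi$ is square-summable. Put
$$X_\alpha=|\psi_\alpha|^2,\qquad Z=\prod_\alpha|\psi_\alpha|,\qquad y_\alpha=\nu_\alpha Z/X_\alpha,\qquad\hat b_\alpha=\frac{y_\alpha^2}{1+y_\alpha^2}.$$
Since $h\ge0$, we have $y_\alpha\le1$. Expanding $|h|^2$ and using $\mathbb G(\psi)\le EZ$ gives
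$$\tfrac12|h|^2\ge V:=Z\Big[\tfrac12\sum_\alpha\nu_\alpha(y_\alpha+y_\alpha^{-1})-E\Big]\ge\tfrac12\Big(1-\frac E{\sum_\alpha\nu_\alpha}\Big)|\psi|^2.\tag{18}$$
This is the required bound on $|\psi|$.

We next show that $\sum_\alpha\hat b_\alpha<1$. Suppose not. Write $\gamma_\alpha=e^{-s_\alpha}$ and $y_\alpha=e^{-s_\alpha-t_\alpha}$. Then $Z^q=\prod_\alpha y_\alpha$ and $\nu_\alpha\sinh s_\alpha=\theta$, so
$$V=A\,e^{-\sum_\alpha t_\alpha/q}\Big(1+\frac1q\sum_\alpha\mathcal I_\alpha\Big),\qquad\mathcal I_\alpha=\int_0^{t_\alpha}\frac{\sinh(s_\alpha+u)}{\sinh s_\alpha}\,du .$$
The logarithmic derivative of $\sinh$ is decreasing. Hence $\mathcal I_\alpha\ge m_\alpha(e^{t_\alpha/m_\alpha}-1)$, where
$$m_\alpha=\begin{cases}\tanh(s_\alpha+t_\alpha)=1-2\hat b_\alpha,&t_\alpha>0,\\ \tanh s_\alpha=1-2b_\alpha,&t_\alpha\le0.\end{cases}$$
Within each of these two groups, the $m_\alpha$ sum to at most $q$. Let $t_+$ and $t_-$ be the sums of the $t_\alpha$ in the two groups. Jensen's inequality gives
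$$\frac1q\sum_\alpha\mathcal I_\alpha\ge(e^{t_+/q}-1)+(e^{t_-/q}-1)\ge e^{(t_++t_-)/q}-1.$$
Thus $V\ge A$, contradicting (18).

It remains to prove square-summability. Replace $h$ by $sh$ with $0<s\le1$. The solution is square-summable for small $s$, by contraction. By (18) and monotone convergence, it is square-summable at the supremum $s_*$ of such $s$.

Let $X_\alpha(d)$ be the squared norm of $\psi_\alpha$ up to height $d$. Then
$$X_\alpha(d+1)\le\zeta_\alpha(s)+n_\alpha\prod_{\beta\ne\alpha}X_\beta(d),\qquad\zeta_\alpha(s)=s^2|h_\alpha|^2+2s\nu_\alpha\Big\langle h_\alpha,\bigotimes_{\beta\ne\alpha}\psi_\beta\Big\rangle,$$
with equality for large $d$. Each $\zeta_\alpha$ is a polynomial in $s$.

At $s_*$ we have $y_\alpha^2\sum_{\beta\ne\alpha}\hat b_\beta<\hat b_\alpha$. So for small $\delta>0$, the vector $X_\alpha(1+\delta\hat b_\alpha)$ is a strict supersolution of this recursion. It remains a supersolution for $s$ slightly above $s_*$. Hence $s_*=1$. ∎

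### C.2 Confinement

Fix a small $\eta>0$. A *window* consists of $2L$ consecutive blocks $I_k$. Call a window *safe with margin* $\eta$ if there is a finitely supported $h\ge0$ such that $|h|^2/2\le A-\eta$ and $\sigma|g_j|\le\langle h,x_j\rangle$ throughout the window.

For fixed $L$ and all sufficiently small $\sigma$, uniformly over windows,
$$\mathbb P(\text{not safe with margin }\eta)\le e^{-(A-3\eta)/\sigma^2}.\tag{19}$$
To prove this, take a $\delta$-net of the iterates in the window, and let $\mathfrak g'$ be the projection of $\mathfrak g$ onto its span. By Proposition 2(3), this span has dimension at most $KL\delta^{-K}$. So the event $\sigma^2|\mathfrak g'|^2/2>A-2\eta$ has probability $e^{-(A-2\eta+o(1))/\sigma^2}$.

The remainder $\langle\mathfrak g-\mathfrak g',x_j\rangle$ has variance at most $\delta^2$. By Dudley's bound, its expected absolute maximum is at most $KL$. That maximum therefore exceeds $\sqrt\delta/\sigma$ with probability at most $e^{-1/(4\delta\sigma^2)}$. Take $h$ to be the entrywise absolute value of $\sigma\mathfrak g'$, plus $\sqrt\delta\sum_ko_k$ summed over the window. For small $\delta$ this proves (19).

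Let $\mu_k=\max_{j\in I_k}|\xi_j|$, and measure the memory at the start of block $k$ by
$$Z_k=\sum_{i<k}2^{-a(k-i)}\mu_i .$$

**Lemma 9.** There is a constant $K_1$ for which the following holds whenever $L$ is large in terms of $\eta$. Suppose that $|\xi_j|\le K_0$ before block $k$, that $Z_k\le K_1/\sqrt L$, and that the window starting at block $k$ is safe with margin $\eta/2$. Then $|\xi_j|\le K_0$ in this window, and $Z_{k'}\le K_1/\sqrt L$ for some $k'\in(k+L,k+2L]$.

*Proof.* Let $j\in I_i$ with $i\ge k$. By Proposition 2(2), the terms in (3) with $l$ before block $k$ total at most $KZ_k2^{-a(i-k)}$ in absolute value. The $p-1$ values of $|\xi|$ just before block $k$ are at most $KZ_k$.

Add $KZ_k\sum_i2^{-a(i-k)}o_i$, summed over the window, to the dominating field $h$. For large $L$ the result is still below the barrier. Let $\psi$ be given by Lemma 8. By (16) and induction, $|\xi_j|\le\langle\psi,x_j\rangle\le K_0$ in the window.

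Choose one iterate from each block. By Proposition 2(2), their Gram matrix has bounded norm. Hence $\sum_i\mu_i^2\le K$ and $\sum_i\mu_i\le K\sqrt L$ over the window. Averaging over $k'\in(k+L,k+2L]$ produces one with $Z_{k'}\le Z_k/2+K/\sqrt L$. ∎

We can iterate the lemma, starting from $Z_0=0$. A union bound over windows then gives, for $T\ge2$ and small $\sigma$,
$$\mathbb P\Big(\max_{j\le2T}|\xi_j|>K_0\Big)\le K(\log T)\,e^{-(A-3\eta)/\sigma^2}.\tag{20}$$

### C.3 Escape

Put $c_1=\min_\alpha n_\alpha/2E$. Let $\mathcal B_T$ be the event that
$$\xi_j\ge\exp(\varphi^{j-T})\quad\text{and}\quad\xi_j\ge c_1\Pi_j(\xi)\qquad\text{for all large }j.$$

**Lemma 10.** For each small $\eta>0$, all sufficiently large $T$ and all sufficiently small $\sigma$,
$$\mathbb P(\mathcal B_T)\ge e^{-K\eta/\sigma^2}\min\{1,(\log T)e^{-A/\sigma^2}\}.$$

*Proof.* We construct many disjoint events, each of which forces escape near a time $t=2^k$.

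*The field.* Put $Z_*=(\prod_\alpha\gamma_\alpha)^{1/q}$ and $\xi^*_\alpha=(\nu_\alpha Z_*/\gamma_\alpha)^{1/2}$. Then $\prod_\alpha\xi_\alpha^*=Z_*$, and at these norms $V=A$ in (18).

Let $\psi_\alpha$ be $(1+\eta)\xi^*_\alpha$ times the vector of mode $\alpha$ in $(x_t,\dots,x_{t-p+1})$. Define $h^0$ by (17), and set $\zeta_j=\langle\psi,x_j\rangle\ge0$. Since $e_t\to E$, we have $|h^0|^2/2\le A+K\eta$ for large $t$. By (14),
$$\zeta_j+|\langle h^0,x_j\rangle|\le K(\max\{j,1\}/t)^a\qquad\text{for }j\le t.$$

Choose $\delta$ small in terms of $\eta$. Put $L_1=\lceil K\log(1/\delta)\rceil$ and $k_0=k-L_1$, and take $L\ge\delta^{-4}$ large enough for Lemma 9. Define
$$h=h^0+\delta\sum_{i=k_0}^ko_i .$$
Then $|h|^2/2\le A+K\eta$. In every block $i\le k_0$,
$$\zeta_j+|\langle h,x_j\rangle|\le K\delta\,2^{-a(k_0-i)}.\tag{21}$$

*The event.* Let $\mathcal G_k$ be the symmetric event that the following three conditions hold:

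- All windows starting before block $k$ are safe with margin $\eta$.
- We have $\sigma|g_j|\le\delta^2$ in blocks $k_0-2L,\dots,k$.
- We have $\sigma|g_j|\le j$ for every $j\ge1$.

By (19) and Dudley's bound, $\mathbb P(\mathcal G_k)\ge1/2$ if $k\le e^{(A-4\eta)/\sigma^2}$ and $\sigma$ is small. The translate $\mathcal E_k=\mathcal G_k+h/\sigma$ therefore has probability at least $\frac12e^{-(A+K\eta)/\sigma^2}$. We now work on $\mathcal E_k$, with $k$ large in terms of $\eta$.

*The overlap becomes positive.* By (16) and (21), the translation is dominated up to block $k_0$ by a nonnegative field of norm at most $K\delta$. Windows in this range are therefore still safe with margin $\eta/2$. Lemma 9 gives some $k'\in[k_0-2L,k_0]$ with $Z_{k'}\le K\delta^2$, and $|\xi|\le K_0$ before block $k'$.

The row sums of $R$ are bounded and $p-1\ge2$. Induction in (3) thus gives $|\xi_j|\le K\delta$ in blocks $k',\dots,k_0$.

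Put $d_j=\xi_j-\zeta_j$. Subtracting the two equations shows that, in blocks $k_0,\dots,k$,
$$d_j\ge\delta-K\delta^2+\nu_j\sum_{l\ge2^{k_0+1}}R(j,l)\big[\Pi_l(\zeta+d)-\Pi_l(\zeta)\big].\tag{22}$$
By induction, $d_j\ge\delta/2$ in these blocks.

*The overlap diverges.* As $t\to\infty$ with $j-t$ bounded, $\zeta_j-(1+\eta)\xi^*_j\to0$ by (8). Keep only the terms of (22) that are linear in $d$ and have lag at most a large constant. Their coefficients converge by (11) and (12), and
$$\nu_\alpha\gamma_\alpha(1+\eta)^q\sum_{\beta\ne\alpha}\frac{Z_*}{\xi^*_\alpha\xi^*_\beta}\,b_\beta\xi^*_\beta=(1+\eta)^q\,b_\alpha\xi^*_\alpha .$$
Near $t$, the ratio $d_j/(b_j\xi_j^*)$ is therefore at least $1+\eta/2$ times its minimum over a fixed number of preceding indices. So, within a number of steps after $t$ that does not depend on $t$, some $p-1$ consecutive values of $\xi$ exceed any prescribed constant.

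Since $\nu_jR(j,j)\ge2c_1$, equation (3) gives $\xi_j\ge2c_1\Pi_j-K$ in block $k$. After that block it gives $\xi_j\ge2c_1\Pi_j-Kj$ for as long as $\xi$ remains positive. The first inequality forces growth at rate $\exp(\varphi^j)$, and the second preserves it. Thus $\mathcal E_k\subset\mathcal B_{2t}$.

*Counting.* On $\mathcal E_k$, the first time at which $|\xi|$ exceeds $K_0$ lies in blocks $k_0+1,\dots,k$. The events $\mathcal E_k$ are therefore disjoint when $k$ runs over multiples of $L_1+1$. Sum their probabilities over all large such $k\le\min\{\log_2T-1,\ e^{(A-4\eta)/\sigma^2}\}$. ∎

## D Recovery in finite dimension

**Lemma 11.** For $\sigma\le1$ and $T\ge K$,
$$\mathbb P(\mathcal B_{T/2})\le P^-(\kappa,T)\le P^+(\kappa,T)\le\mathbb P\Big(\max_{j\le2T}|\xi_j|>K_0\Big)+Ke^{-T^2/\sigma^2}.$$
The upper bound holds with $1/2$ replaced by any fixed positive cosine. The lower bound holds for any fixed cosine below one. For the event that at least one of $M$ runs reaches such a cosine, it becomes $1-(1-\mathbb P(\mathcal B_{T/2}))^M$.

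*Proof.* Let $\hat e_j$ be the fit for $Y/\sqrt{\Delta N}$, and write $\Pi_j=\Pi_j(\xi^N)$. With probability tending to one, all fits are at least $c$ and $G$ has bounded injective norm. Comparing with ALS on $G$ then gives
$$|v_j-v_j^0|\le\sum_{l\le j}K^{j-l+1}|s_l|$$
for all $j$. By (6), it follows that
$$|\xi_j^N|\le\sigma|g_j^N|+\sum_{l\le j}K^{j-l+1}|\Pi_l|,\tag{23}$$
$$\big|\hat e_j\xi_j^N-(n_j+o_P(1))\Pi_j\big|\le K\sigma|g^N_j|+\sum_{l<j}K^{j-l}|\Pi_l|.\tag{24}$$
Coordinates of a uniform unit vector are sub-Gaussian. Hence
$$\mathbb P\big(\sigma|g_j^N|>j\text{ for some }j\ge J\big)\le Ke^{-J^2/2\sigma^2}.\tag{25}$$

*Upper bound.* Suppose that $|\xi_j^N|\le K_0+1$ for $j\le2T$, and that $\sigma|g_j^N|\le j$ afterward. Since $\sum_{i=1}^{p-1}\varphi^{-i}=1$, induction in (23) gives
$$|\xi_j^N|\le c\exp(KT\varphi^{j-2T})\qquad\text{for }j>2T-p,$$
with $c$ sufficiently small. At the end of the run this is at most $N^{1/4}$, so the cosine tends to zero. Proposition 1 and (25) give the bound.

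*Lower bound.* Put $S_j=Kj+\sum_{l<j}K^{j-l}|\Pi_l|$. For the limit process on $\mathcal B_{T/2}$,
$$\Pi_{j+1}/\Pi_j=\xi_j/\xi_{j-p+1}\ge c_1\xi_{j-1}\cdots\xi_{j-p+2}\to\infty .$$
Consequently $\Pi_j/S_j\to\infty$.

Fix a large constant $K_2$. By Proposition 1 and (25), the following hold with lower limiting probability at least $\mathbb P(\mathcal B_{T/2})-o(1)$ as $J\to\infty$:

- $\Pi_J\ge K_2S_J$.
- $\log\xi_j^N\ge\frac12\varphi^{j-T/2}$ for $J-p<j<J$.
- $\sigma|g_j^N|\le j$ for all $j\ge J$.

As long as $s_j\le K_2$, the fit $\hat e_j$ is bounded, and (24) gives $\xi^N_j\ge c\Pi_j$. The ratio $\Pi_{j+1}/\Pi_j$ is then large, while $S_{j+1}\le K(S_j+\Pi_j)$. So the inequality $\Pi_j\ge K_2S_j$ persists, and $\log\xi_j^N\ge\frac13\varphi^{j-T/2}$.

Since $|\xi_j^N|\le K\sqrt N$, we must have $s_j>K_2$ by step $\log_\varphi\log N+T/2+K$. At that step the fit is at least $K_2-K$. The fit never decreases, so $|s_j|\ge K_2-2K$ at all later steps. For large $K_2$ this implies $|\langle u_j,v_j\rangle|\ge1/2$. After $p-1$ further steps, $|s_j|\ge2^{1-p}\lambda\to\infty$, and all subsequent overlaps tend to one in absolute value. The cosine has the sign of the fit, so it tends to one.

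Now let $J\to\infty$. The statement for $M$ runs follows from the joint convergence in Proposition 1. ∎

*Proof of Theorem 3.* Combine (20) with Lemmas 10 and 11. Recall that $\sigma^{-2}=\kappa^{1/q}$, and let $\eta\to0$. ∎

*Proof of Theorem 4.* The normalized fit of a run differs from $\lambda$ times its cosine by at most $K$. The selected run therefore has the largest cosine, up to $o_P(1)$.

Part 1 follows from (20), Lemma 11 and a union bound over the runs.

Under the hypotheses of part 2,
$$\log M-\big(A\kappa^{1/q}-\log\log T\big)_+\ge\frac\delta{1+\delta}\log(M\log T)\ge\frac{\delta}{1+\delta}A\kappa^{1/q}.$$
Lemma 10 with small $\eta$ then gives $M\,\mathbb P(\mathcal B_{T/2})\to\infty$, and Lemma 11 completes the proof. ∎

## References

[1] J. Kadmon and S. Ganguli. Statistical mechanics of low-rank tensor decomposition. *NeurIPS*, 2018. arXiv:1810.10065.

[2] T. Kolda and B. Bader. Tensor decompositions and applications. *SIAM Review*, 2009.

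[3] A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

[4] J. Huang, D. Z. Huang, Q. Yang and G. Cheng. Power iteration for tensor PCA. *JMLR*, 2022.

[5] Y. Wu and K. Zhou. Sharp analysis of power iteration for tensor PCA. *JMLR*, 2024.

[6] G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 2020.

[7] G. Biroli, C. Cammarota and F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. arXiv:1905.12294.

[8] A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Parts I and II. arXiv:2610.16705 and arXiv:2610.38206.

[9] L. Cugliandolo and J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Physical Review Letters*, 1993.

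[10] M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956.

[11] B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

[12] G. Folena and F. Zamponi. On weak ergodicity breaking in mean-field spin glasses. arXiv:2303.00026.

[13] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala and L. Zdeborová. Who is afraid of big bad minima? Analysis of gradient-flow in a spiked matrix-tensor model. arXiv:1907.08226.

[14] C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

[15] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 2011.

[16] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 1973.

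[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
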